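\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\DP}{{}^{\mathrm C}_{\,0}\mathcal D^{\gamma}_{\alpha,\beta,\omega}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\du}{\,\mathrm d}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large Stability regions of Prabhakar fractional systems\\[1mm] for all real parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{6mm}

\noindent\textbf{Abstract.}
Garrappa and Kaslik determined the stability region of linear systems with the regularized Prabhakar derivative when $\omega<0$, $0<\alpha\le1$ and $0<\alpha\gamma\le\beta\le1$, a range in which the kernel is completely monotonic. We give the region in closed form for all $\alpha,\beta>0$ and all nonzero real $\gamma,\omega$, and we determine exactly when it is empty. For complex $\omega$ the region is determined by an explicit count of the unstable roots. A system is asymptotically stable if and only if its spectrum lies in the region and $\beta-\alpha\gamma>\lceil\beta\rceil-1$; the second condition is needed even for completely monotonic kernels. When $\omega$ is real and $\alpha$ is not an even integer, we also characterise the systems whose solutions are all bounded and find the decay rates of the asymptotically stable ones. Outside the critical cases, stability and instability are transferred to nonlinear systems.\\

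\noindent\textbf{Keywords:} Prabhakar derivative; stability region; root locus; decay rate; linearization.

\section{Introduction}

The three-parameter Mittag-Leffler function of Prabhakar \cite{Prabhakar} is the kernel of a fractional calculus \cite{KSS,GGPT} whose best known application is the Havriliak--Negami model of dielectric relaxation; see the survey \cite{Guide}. The Prabhakar derivative depends on four parameters $\alpha,\beta,\gamma,\omega$. It behaves like a derivative of order $\beta$ over short times, and like one of order $\beta-\alpha\gamma$ over long times.

For the Caputo derivative of order $\beta\in(0,1]$, Matignon \cite{Matignon} showed that a linear system is asymptotically stable exactly when its eigenvalues avoid the closed sector $|\Arg\lambda|\le\beta\pi/2$. For Prabhakar derivatives, sufficient conditions were given in \cite{Derakhshan,Alidousti}, and in \cite{Mashoof} for distributed orders. The closest work to ours is that of Garrappa and Kaslik \cite{GK}, who found the exact stability region under the assumption
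\begin{equation}\label{CM}
\omega<0,\qquad 0<\alpha\le1,\qquad 0<\alpha\gamma\le\beta\le1 .
\end{equation}
Input-output stability was later investigated in \cite{Eshaghi}. When $\gamma=1$ and $\beta>\alpha$, the characteristic equation is that of a two-term Caputo equation, studied for real coefficients in \cite{CK,BK}. We know of no description of the region for general parameters outside \eqref{CM}. That assumption excludes negative $\gamma$, positive $\omega$, and the orders $1<\beta<2$ used in diffusion-wave equations \cite{Sandev}.

Our main result, Theorem \ref{thm:main}, removes \eqref{CM} and describes the region for all $\alpha,\beta>0$ and all nonzero real $\gamma,\omega$. The proof in \cite{GK} uses a simple curve that divides the plane into two parts. In general the root locus may wind around the origin and cross itself, and the symbol of the derivative may have zeros, poles or branch points in the right half-plane. What survives is that the \emph{argument} of the symbol is monotone along each imaginary half-axis. This gives two formulae for the number of unstable roots, and for real $\omega$ one of them always has only nonnegative terms. The resulting regions can be empty or disconnected, and they can be nonempty for exponentially growing kernels.

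We also establish what the region means for the solutions. The absence of unstable roots does not by itself make them tend to zero. The additional condition is $\beta-\alpha\gamma>\lceil\beta\rceil-1$, which fails in the case $\beta=\alpha\gamma$ allowed by \eqref{CM}.

Section \ref{sec:prelim} collects the definitions and the properties of the symbol. Section \ref{sec:linear} relates asymptotic stability to the stability region, which is computed in Section \ref{sec:region}. Section \ref{sec:solutions} deals with boundary eigenvalues, decay rates and nonlinear systems, and Section \ref{sec:examples} contains examples.

\section{Preliminaries on the Prabhakar derivative and its symbol}\label{sec:prelim}

Throughout the paper
\[
\alpha>0,\qquad \beta>0,\qquad \gamma\in\R\setminus\{0\},\qquad \omega\in\C\setminus\{0\}.
\]
The excluded case $\gamma\omega=0$ is that of the Caputo derivative. Powers are principal, $\Arg$ takes values in $(-\pi,\pi]$, $\N=\{1,2,\dots\}$, $\C_+=\{\Re s>0\}$ and $x^\pm=\max\{\pm x,0\}$. We set
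\[
m=\lceil\beta\rceil,\qquad \delta=\beta-\alpha\gamma,\qquad c=(-\omega)^\gamma .
\]
A hat denotes the Laplace transform (LT), and $*$ denotes convolution on $[0,t]$.

The Prabhakar kernel is
\[
a(t)=e^\gamma_{\alpha,\beta}(t;\omega)=\sum_{k=0}^\infty\frac{\gamma(\gamma+1)\cdots(\gamma+k-1)}{k!}\,
\frac{\omega^k t^{\alpha k+\beta-1}}{\Gamma(\alpha k+\beta)} .
\]
Termwise integration shows that its LT converges absolutely for $\Re s>|\omega|^{1/\alpha}$ and equals $1/F(s)$, where
\begin{equation}\label{Finf}
F(s)=s^\beta(1-\omega s^{-\alpha})^\gamma
\end{equation}
is the \emph{symbol}. The regularized Prabhakar derivative is $\DP y=e^{-\gamma}_{\alpha,m-\beta}(\cdot\,;\omega)*y^{(m)}$, where for $\beta=m$ the term $k=0$ of the series is read as the Dirac mass. As usual \cite{Guide,GK}, a solution of
\begin{equation}\label{nonlinear}
\DP y(t)=f(y(t)),\qquad y^{(j)}(0)=y_j\quad(0\le j<m),
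\end{equation}
means a continuous solution of the Volterra equation
\begin{equation}\label{volterra}
y=p+a*f(y),\qquad p(t)=\sum_{j<m}\frac{t^j}{j!}\,y_j .
\end{equation}

Let $Z=\{s\ne0:\Re s\ge0,\ s^\alpha=\omega\}$, a finite set, and let $q$ be the number of its points in $\C_+$. We call the parameters \emph{unbranched} if $q=0$ or $\gamma\in\Z$, and \emph{branched} otherwise. The set $K=\overline{\C_+}\cup\{\infty\}$ is compact in the Riemann sphere.

\begin{lemma}\label{lem:symbol}
The symbol extends meromorphically to $\C_+$ if and only if the parameters are unbranched. In that case the following statements hold in $\C_+$.
\begin{itemize}
\item[i.] Formula \eqref{Finf} is valid for $|s|>|\omega|^{1/\alpha}$, and
\begin{equation}\label{Fzero}
F(s)=c\,s^\delta(1-s^\alpha/\omega)^\gamma\qquad\text{for }|s|<|\omega|^{1/\alpha}.
\end{equation}
\item[ii.] Near $s_0\in\overline{\C_+}\setminus\{0\}$ we have $F(s)=h(s)$ if $s_0\notin Z$, and $F(s)=(s-s_0)^\gamma h(s)$ if $s_0\in Z$, with $h$ holomorphic and zero-free in a disc about $s_0$.
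\end{itemize}
Thus $F$ extends continuously to a map $K\to\C\cup\{\infty\}$. Here $F(\infty)=\infty$, and $F(0)$ equals $0$, $c$ or $\infty$ according as $\delta>0$, $\delta=0$ or $\delta<0$.
\end{lemma}

\begin{proof}
The zeros of $u(s)=1-\omega s^{-\alpha}$ in $\overline{\C_+}$ are the points of $Z$, and they are simple. A meromorphic extension satisfies $F'/F=\beta/s+\gamma u'/u$. This function has residue $\gamma$ at each point of $Z\cap\C_+$, so $q=0$ or $\gamma\in\Z$. Conversely, if $\gamma\in\Z$ all the statements are immediate. If $q=0$, then $\log u$ continues holomorphically to $\C_+$, which gives the extension, \eqref{Finf} and (ii). In this case $\omega\notin(0,\infty)$, so $s^\alpha-\omega$ avoids $(-\infty,0]$ for $s\ge0$. Hence $F(s)=s^\delta(s^\alpha-\omega)^\gamma$ for $s>0$, and letting $s\downarrow0$ identifies the constant in \eqref{Fzero}.
\end{proof}

We shall use Hardy's inequality in the following form \cite[Ch.~11]{Duren}: if $\Phi$ is holomorphic in $\C_+$ and $\sup_{x>0}\int_\R|\Phi(x+\iu\mu)|\du\mu<\infty$, then $\Phi$ is the LT of a bounded function $v$ with $\int_0^\infty|v(t)|t^{-1}\du t<\infty$. Its application to Volterra resolvents goes back to Shea and Wainger \cite{SW}.

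Call a scalar or matrix function $H$, holomorphic in $\C_+$, \emph{tame} if $H'(s)=O(|s|^{-1-\varepsilon})$ as $s\to\infty$ and $H'(s)=O(|s-s_0|^{\varepsilon-1})$ as $s\to s_0$ for each $s_0\in\iu\R$. The exponent $\varepsilon\in(0,1)$ may depend on the point.

\begin{lemma}\label{lem:tame}
If $H$ is tame, then $H=H(\infty)+\hat h$ with $h\in L^1(0,\infty)$. Moreover, $H(s)/s$ is the LT of a bounded continuous function which tends to $H(0)=\lim_{x\downarrow0}H(x)$.
\end{lemma}

\begin{proof}
Cover $\iu\R\cup\{\infty\}$ by finitely many neighbourhoods in which the assumed bounds hold. On the rest of $\C_+$, which is relatively compact in $\C_+$, the function $H'$ is bounded. So Hardy's inequality applies to $\Phi=H'$, and $h(t)=-v(t)/t$ is integrable with $(\hat h)'=H'$. The function in the last statement is $H(\infty)+\int_0^th$.
\end{proof}

\section{Asymptotic stability of linear systems}\label{sec:linear}

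Let $A\in\C^{d\times d}$ have spectrum $\sigma(A)$, and consider
\begin{equation}\label{linear}
\DP y(t)=Ay(t).
\end{equation}
The resolvent kernel $r=\sum_{k\ge1}A^{k-1}a^{*k}$ converges in $L^1(\eu^{-xt}\du t)$ for large $x$. For continuous $g$, the unique solution of $y=p+a*(Ay+g)$ is $y=p+r*(Ap+g)$. We write it as
\begin{equation}\label{voc}
y(t)=\sum_{j<m}Y_j(t)y_j+(r*g)(t),
\end{equation}
where the $Y_j$ are continuous and, for large $\Re s$,
\begin{equation}\label{transforms}
\hat r=G:=(F I-A)^{-1},\qquad s\hat Y_j=H_j:=s^{-j}FG=s^{-j}(I+AG).
\end{equation}
System \eqref{linear} is \emph{stable} if all its solutions are bounded, and \emph{asymptotically stable} if they all tend to zero. By \eqref{voc} these notions agree with Lyapunov's. Integrability of $r$ is the usual bounded-input bounded-output stability.

For unbranched parameters the \emph{stability region} is the open set
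\[
S=\C\setminus F(K)=\{\lambda\in\C: F(s)\ne\lambda\text{ whenever }\Re s\ge0\},
\]
as in \cite{GK}. For branched parameters we set $S=\emptyset$. The next theorem justifies this convention; that branch points in $\C_+$ cause instability was pointed out for transfer functions in \cite{MK}.

\begin{theorem}\label{thm:criterion}
Let $\alpha,\beta>0$, $\gamma\in\R\setminus\{0\}$ and $\omega\in\C\setminus\{0\}$.
\begin{itemize}
\item[i.] The kernel $r$ is integrable on $(0,\infty)$ if and only if $\sigma(A)\subset S$.
\item[ii.] System \eqref{linear} is asymptotically stable if and only if $\sigma(A)\subset S$ and $\delta>m-1$.
\item[iii.] If $\sigma(A)\subset S$, then $Y_0(t)$ tends to $0$, $c(cI-A)^{-1}$ or $I$ according as $\delta>0$, $\delta=0$ or $\delta<0$. Moreover, $Y_j$ is bounded whenever $j\le\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\sigma(A)\subset S$. The map $z\mapsto(zI-A)^{-1}$ is holomorphic near $F(K)$ in the Riemann sphere and vanishes at $\infty$. So $G$ is holomorphic and bounded in $\C_+$, and $G(\infty)=0$. Near $s_0\in\iu\R\cup\{\infty\}$, it is a holomorphic function of $F$ if $F(s_0)$ is finite, and of $1/F$ otherwise. Lemma \ref{lem:symbol} therefore shows that $G'$ is $O(|s|^{-1-\beta})$ at infinity, $O(|s-s_0|^{|\gamma|-1})$ at $s_0\in Z\cap\iu\R$, and bounded near the other nonzero points of $\iu\R$. At the origin it is $O(|s|^{|\delta|-1})$ if $\delta\ne0$ and $O(|s|^{\alpha-1})$ if $\delta=0$.

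Thus $G$ and $H_0=I+AG$ are tame. So is $H_j$ for $1\le j\le\delta$: use $H_j=s^{-j}(I+AG)$ away from the origin and $H_j=cs^{\delta-j}(1-s^\alpha/\omega)^\gamma G$ near it. By Lemma \ref{lem:tame}, $r$ is integrable, and for these $j$ the function $Y_j$ is bounded and tends to $H_j(0)$. Since $H_j(0)=0$ for $j<\delta$, this proves (iii) and the sufficiency in (i) and (ii).

\emph{Necessity.} Let $Av=\lambda v$ with $v\ne0$. If $r$ is integrable, the identity $\hat rv=v/(F-\lambda)$ extends $1/(F-\lambda)$ to a bounded holomorphic function in $\C_+$. Hence the parameters are unbranched and $\lambda\notin F(K)$.

Now let \eqref{linear} be asymptotically stable. Then $\lambda\ne0$, since otherwise $y\equiv v$ is a solution. We have $Y_jv=u_jv$ with scalar functions $u_j\to0$. So $\hat u_j$ is holomorphic in $\C_+$, and
\begin{equation}\label{abel}
\lim_{x\downarrow0}x\,\hat u_j(x+\iu\mu)=0\qquad(\mu\in\R).
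\end{equation}
From $s\hat u_0=1+\lambda/(F-\lambda)$ we see that $F$ is meromorphic in $\C_+$ and omits $\lambda$ there. A root $\iu\mu\ne0$ of $F=\lambda$ would lie outside $Z$, so it would be a pole of $\hat u_0$, contrary to \eqref{abel}. Finally, \eqref{abel} with $j=m-1$ and $\mu=0$ reads $x^{1-m}F(x)/(F(x)-\lambda)\to0$. This forces $F(x)\to0$ and then $x^{1-m}F(x)\to0$. Hence $\delta>m-1$ and $F(0)=0\ne\lambda$, so $\lambda\in S$.
\end{proof}

\begin{remark}
Assume \eqref{CM} with $\beta=\alpha\gamma$, and let $\sigma(A)\subset S$. By (iii), $y(t)\to(I-|\omega|^{-\gamma}A)^{-1}y_0$, which is nonzero unless $y_0=0$. For $\gamma=1$ the reason is visible in the equation, which becomes ${}^{\mathrm C}D^\alpha y+|\omega|(y-y_0)=Ay$. Thus \cite[Proposition 1]{GK} needs the restriction $\beta>\alpha\gamma$ when asymptotic stability means convergence to zero. The description of the set $S$ in that paper is not affected.
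\end{remark}

\section{The root locus and the stability region}\label{sec:region}

In Lemma \ref{lem:locus} and Proposition \ref{prop:count} the parameters are unbranched and $\omega$ may be complex. Put
\[
\eta_+=\Arg\bigl(-\overline\omega\,\eu^{\iu\alpha\pi/2}\bigr),\qquad
\eta_-=\Arg\bigl(-\omega\,\eu^{\iu\alpha\pi/2}\bigr),\qquad
\kappa_\pm=\sgn(\gamma\eta_\pm).
\]
The set $Z$ meets the upper or the lower imaginary half-axis exactly when $\eta_+=\pi$ or $\eta_-=\pi$, respectively. For $\eta\in(-\pi,\pi]$, let $I_\eta$ be the open interval with endpoints $0$ and $\eta$, so that $I_0=\emptyset$. For $\theta\in I_\eta$ define
\begin{equation}\label{curve}
R_\eta(\theta)=\left(\frac{|\omega|\sin\theta}{\sin(\eta-\theta)}\right)^{\beta/\alpha}
\left(\frac{\sin\eta}{\sin\theta}\right)^{\gamma},\qquad
\varphi_\eta(\theta)=\frac{\beta\pi}{2}-\gamma(\eta-\theta).
\end{equation}
For $\eta=\pi$ we read $R_\pi\equiv0$ if $\gamma>0$ and $R_\pi\equiv\infty$ if $\gamma<0$. For $0<|\eta|<\pi$ let $\Lambda_\eta=R_\eta\eu^{\iu\varphi_\eta}$. When $\eta=\alpha\pi/2$ this is the parametrisation of Garrappa and Kaslik \cite[Lemma 1]{GK}, and the next lemma extends their computation.

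\begin{lemma}\label{lem:locus}
Let $0<|\eta|<\pi$. The relation $\mu^\alpha=|\omega|\sin\theta/\sin(\eta-\theta)$ defines a diffeomorphism $\theta\mapsto\mu$ of $I_\eta$ onto $(0,\infty)$, with $\mu\to0$ as $\theta\to0$. If $\eta=\eta_+$, then $F(\iu\mu)=\Lambda_\eta(\theta)$. If $\eta=\eta_-$, then $F(-\iu\mu)=\overline{\Lambda_\eta(\theta)}$.
\end{lemma}

\begin{proof}
The quotient $\sin\theta/\sin(\eta-\theta)$ has derivative $\sin\eta/\sin^2(\eta-\theta)\ne0$, and it tends to $0$ and $+\infty$ at the two ends of $I_\eta$. For $\eta=\eta_+$ and $s=\iu\mu$,
\[
1-\omega s^{-\alpha}=1+\frac{\sin(\eta-\theta)}{\sin\theta}\,\eu^{-\iu\eta}
=\frac{\sin\eta}{\sin\theta}\,\eu^{-\iu(\eta-\theta)} .
\]
This never lies in $(-\infty,0]$. So \eqref{Finf} holds with principal powers along the whole half-axis and gives $\Lambda_\eta(\theta)$. For $\eta=\eta_-$ and $s=-\iu\mu$ we obtain the conjugate expressions.
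\end{proof}

Let $N(\lambda)$ be the number of roots of $F(s)=\lambda$ in $\C_+$, counted with multiplicity. Call the directions of $\eu^{\pm\iu\beta\pi/2}$ and $c\,\eu^{\pm\iu\delta\pi/2}$ \emph{exceptional}. Call $\lambda$ \emph{generic} if it lies neither on $F(\iu\R)$ nor on a closed ray from $0$ in an exceptional direction. The generic points form an open dense set. Since $\C\setminus S$ is the closure of the open set $F(\C_+)\cap\C$, we have
\begin{equation}\label{closure}
\C\setminus S=\operatorname{cl}\{\lambda\text{ generic}:N(\lambda)>0\}.
\end{equation}
For $\lambda\ne0$ and $b\in\R$ define
\begin{align*}
n_b(\lambda)&=\#\{k\in\Z:|\Arg\lambda+2k\pi|<b\pi/2\},\\
M^{<}_\eta(\lambda)&=\#\{\theta\in I_\eta:\varphi_\eta(\theta)\in\Arg\lambda+2\pi\Z,\ R_\eta(\theta)<|\lambda|\},
\end{align*}
and define $M^>_\eta(\lambda)$ in the same way with $R_\eta(\theta)>|\lambda|$. Note that $n_b=0$ for $b\le0$. Since $\varphi_\eta$ is affine, the only angles to be tested are the finitely many numbers
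\begin{equation}\label{angles}
\theta=\eta+\frac{\Arg\lambda+2k\pi-\beta\pi/2}{\gamma},\qquad k\in\Z,
\end{equation}
that belong to $I_\eta$.

\begin{proposition}\label{prop:count}
For unbranched parameters and generic $\lambda$,
\begin{align}
N(\lambda)&=q\gamma^++n_\delta(\lambda/c)+\kappa_+M^<_{\eta_+}(\lambda)+\kappa_-M^<_{\eta_-}(\overline\lambda),\label{inward}\\
N(\lambda)&=q\gamma^-+n_\beta(\lambda)+n_{-\delta}(\lambda/c)-\kappa_+M^>_{\eta_+}(\lambda)-\kappa_-M^>_{\eta_-}(\overline\lambda).\label{outward}
\end{align}
\end{proposition}

\begin{proof}
We apply the argument principle, as in the Nyquist criterion. Let $D$ be the half-disc $\{s\in\C_+:|s|<1/\varepsilon\}$ with the closed discs of radius $\varepsilon$ about $0$ and about the points of $Z\cap\iu\R$ removed. At these centres and at $\infty$ we have $F\ne\lambda$. So, for small $\varepsilon$, the domain $D$ contains all the roots counted by $N(\lambda)$, as well as the $q\gamma^+$ zeros and the $q\gamma^-$ poles of $F$.

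The image of the positively oriented boundary $\partial D$ has winding number $N(\lambda)-q\gamma^-$ about $\lambda$, and $q\gamma$ about $0$. Let $X^<$ and $X^>$ be the signed numbers of its crossings of $\{t\lambda:0<t<1\}$ and $\{t\lambda:t>1\}$, counterclockwise crossings being positive. Then $X^>=N(\lambda)-q\gamma^-$ and $X^<+X^>=q\gamma$, that is,
\begin{equation}\label{crossings}
N(\lambda)=q\gamma^+-X^<=q\gamma^-+X^> .
\end{equation}
We now list the contributions for small $\varepsilon$. The endpoints of each piece below are mapped close to exceptional directions, so they produce no crossing.

\emph{The large arc.} Here $F\to\infty$ and $sF'/F\to\beta$ uniformly. The argument of $F$ increases strictly from $-\beta\pi/2+o(1)$ to $\beta\pi/2+o(1)$. This adds $n_\beta(\lambda)$ to $X^>$.

\emph{The arc about $0$.} It is traversed clockwise, and $sF'/F\to\delta$. By \eqref{Fzero}, the argument of $F/c$ goes from $\delta\pi/2+o(1)$ to $-\delta\pi/2+o(1)$, strictly monotonically if $\delta\neq0$. If $\delta>0$, then $F\to0$ and the arc adds $-n_\delta(\lambda/c)$ to $X^<$. If $\delta<0$, then $F\to\infty$ and it adds $n_{-\delta}(\lambda/c)$ to $X^>$. If $\delta=0$, its image is close to $c$ and there is no crossing.

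\emph{The upper half-axis.} It is traversed downwards. Write $\eta=\eta_+$. If $0<|\eta|<\pi$, Lemma \ref{lem:locus} shows that the image is $\Lambda_\eta(\theta)$, with $\theta$ running from near $\eta$ to near $0$. All the angles \eqref{angles} in $I_\eta$ are met, and each crossing has sign $-\kappa_+$. So this piece adds
\begin{equation}\label{halfaxis}
-\kappa_+M^<_{\eta}(\lambda)\ \text{ to }X^<,\qquad -\kappa_+M^>_{\eta}(\lambda)\ \text{ to }X^> .
\end{equation}
If $\eta\in\{0,\pi\}$, then $1-\omega s^{-\alpha}$ is real on the half-axis. The argument of $F$ is then constant on each straight portion and equals its limit at $\infty$ or at $0$. These directions are exceptional, so the straight portions give no crossing. For $\eta=\pi$ there remains the clockwise half-circle about the point of $Z$. By Lemma \ref{lem:symbol}(ii), along it the argument moves strictly monotonically from $\beta\pi/2$ to $\beta\pi/2-\gamma\pi$, that is, through $\varphi_\pi(I_\pi)$. The modulus tends to $0$ if $\gamma>0$ and to $\infty$ if $\gamma<0$. With our convention on $R_\pi$, \eqref{halfaxis} therefore holds in every case.

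\emph{The lower half-axis.} Now the image is conjugated and $\theta$ runs from $0$ to $\eta_-$. The two changes of orientation cancel, and we obtain \eqref{halfaxis} with $\kappa_-$, $\eta_-$ and $\overline\lambda$.

Inserting these contributions in \eqref{crossings} gives both formulae.
\end{proof}

Together with \eqref{closure}, the proposition determines $S$ for every complex $\omega\neq0$. For real $\omega$ we have $\eta_+=\eta_-=:\eta$ and $\kappa_+=\kappa_-=:\kappa$, so that either \eqref{inward} or \eqref{outward} has only nonnegative terms. In this case $q=0$ exactly when $\omega<0$ and $\alpha\le2$, and the first values are
\begin{equation}\label{table}
\begin{array}{c|ccc}
 &\ \omega<0,\ \alpha\le2\ &\ \omega>0,\ \alpha\le4\ &\ \omega<0,\ 2<\alpha\le6\\ \hline
q&0&1&2\\
\eta&\alpha\pi/2&\alpha\pi/2-\pi&\alpha\pi/2-2\pi
\end{array}
\end{equation}
When $0<|\eta|<\pi$, the \emph{root locus} $\Psi=F(\iu\R)\cap\C$ consists of the curve $\Lambda_\eta(I_\eta)$, its complex conjugate and, if $\delta\ge0$, the point $F(0)$. For $T\subset\R$ we write $T\Psi=\{tz:t\in T,\ z\in\Psi\}$. We also use the closed sectors
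\[
\Sigma_b=\{\rho\,\eu^{\iu\phi}:\rho\ge0,\ |\phi|\le b\pi/2\}\quad(b>0),\qquad \Sigma_b=\emptyset\quad(b\le0).
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta>0$, let $\gamma,\omega$ be nonzero real numbers, and recall that $\delta=\beta-\alpha\gamma$ and $c=(-\omega)^\gamma$.
\begin{itemize}
\item[(a)] Suppose that $\alpha<2$ and that either $\omega<0$, $\gamma>0$, or $\omega>0$, $-\gamma\in\N$. Then
\[
\C\setminus S=[1,\infty)\Psi\ \cup\ c\,\Sigma_\delta ,
\]
and $S\ne\emptyset$ if and only if $\delta<2$.
\item[(b)] Suppose that $\alpha<2$ and that either $\omega<0$, $\gamma<0$, or $\omega>0$, $\gamma\in\N$; or else suppose that $2<\alpha<4$, $\omega<0$, $\gamma=1$. Then
\[
\C\setminus S=[0,1]\Psi\ \cup\ \Sigma_\beta\ \cup\ c\,\Sigma_{-\delta}.
\]
If $c>0$, then $S\ne\emptyset$ if and only if $\max\{\beta,\delta^-\}<2$. If $c<0$, then $S\ne\emptyset$ if and only if $\beta+\delta^-<2$.
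\item[(c)] If $\alpha=2$ and $\omega<0$, then $\C\setminus S=\Sigma_{\max\{\beta,|\delta|\}}$.
\item[(d)] In all other cases $S=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a), (b) and (c) the parameters are unbranched, by \eqref{table}. For generic $\lambda$, each term $n_b(\cdot)$ in \eqref{inward} and \eqref{outward} is positive exactly when the point at which it is evaluated lies in $\Sigma_b$.

\emph{Proof of (a) and (b).} Let $U$ be the set claimed to equal $\C\setminus S$. In case (a), \eqref{table} gives $\kappa=1$ and $q\gamma^+=0$, and we use \eqref{inward}. In case (b) it gives $\kappa=-1$ and $q\gamma^-=0$, and we use \eqref{outward}. In both cases all terms are nonnegative, so a generic $\lambda$ has $N(\lambda)>0$ if and only if $\lambda\in U$. By \eqref{closure}, it suffices to show that $U$ is the closure of an open set.

The argument is a local coordinate along $\Psi^\circ=\Psi\setminus\{F(0)\}$. Hence $(1,\infty)\Psi^\circ$ and $(0,1)\Psi^\circ$ are open, and the interior of $U$ is dense in $U$. To see that $U$ is closed, let $t_kz_k\to\lambda\in\C$, with $z_k\in\Psi$ and $t_k$ in the relevant interval. We may assume that $z_k\to z\in\Psi\cup\{\infty\}$.

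In case (a), $z$ is finite. If $z\ne0$, then $\lambda\in[1,\infty)z$. If $z=0$, then $\delta>0$, and by \eqref{Fzero} the directions of the nonzero $z_k$ accumulate only at those of $c\,\eu^{\pm\iu\delta\pi/2}$; so $\lambda\in c\,\Sigma_\delta$. In case (b), $\lambda\in[0,1]z$ if $z$ is finite. If $z=\infty$, the directions of the $z_k$ accumulate only at those of $\eu^{\pm\iu\beta\pi/2}$ or, when $\delta<0$, of $c\,\eu^{\pm\iu\delta\pi/2}$; so $\lambda\in\Sigma_\beta\cup c\,\Sigma_{-\delta}$. Thus $U=\C\setminus S$.

If the sectors in the formula cover $\C$, then $S$ is empty. Otherwise, take an open ray from $0$ outside them. It meets $\Psi$ in finitely many points. So its points near $0$ in case (a), and its distant points in case (b), belong to $S$. The stated inequalities say precisely that the sectors do not cover $\C$.

\emph{Proof of (c).} Here $q=0$, $c>0$ and $\eta=\pi$, and $\varphi_\pi(I_\pi)$ is the open interval $J$ between $\delta\pi/2$ and $\beta\pi/2$. Let $W$ be the set of nonzero $\lambda$ having an argument in $J\cup(-J)$. If $\gamma>0$, then $\delta<\beta$, $\kappa=1$ and $R_\pi\equiv0$. By \eqref{inward}, a generic $\lambda$ has $N(\lambda)>0$ exactly when $\lambda\in W\cup\Sigma_\delta$. If $\gamma<0$, then $\delta>\beta$, $\kappa=-1$ and $R_\pi\equiv\infty$, and \eqref{outward} gives the set $W\cup\Sigma_\beta$ instead. In both cases \eqref{closure} yields $\Sigma_{\max\{\beta,|\delta|\}}$.

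\emph{Proof of (d).} Branched parameters have $S=\emptyset$. The remaining ones satisfy $\gamma\in\Z$, $q\ge1$ and $\alpha\ge2$, and we show that $N(\lambda)\ge1$ for every generic $\lambda$.

Let $\eta\ge0$. If $\gamma>0$, then $\kappa\ge0$ and \eqref{inward} gives $N\ge q\gamma$. If $\gamma<0$, then $\kappa\le0$ and \eqref{outward} gives $N\ge q|\gamma|$.

Let $\eta<0$. By \eqref{table}, either $\alpha>4$, or $\omega<0$ and $2<\alpha<4$. If $\gamma<0$, then $\kappa=1$ and $\delta>\alpha>2$, so \eqref{inward} gives $N\ge n_\delta(\lambda/c)\ge1$. If $\gamma>0$, then $\kappa=-1$. Since the last case of (b) is excluded, $\beta-\delta=\alpha\gamma>4$. Hence $\beta>2$ or $-\delta>2$, and \eqref{outward} gives $N\ge1$.
\end{proof}

\begin{corollary}\label{cor:exist}
Let $\omega$ be real. There is a matrix $A$ for which \eqref{linear} is asymptotically stable if and only if $\delta>m-1$ and one of the following holds:
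\begin{itemize}
\item[i.] $\omega<0$, $\alpha<2$ and $\min\{\beta,\delta\}<2$;
\item[ii.] $\omega<0$, $\alpha=2$ and $\max\{\beta,\delta\}<2$;
\item[iii.] $\omega>0$, $\gamma\in\Z$ and $\max\{\beta,\delta\}<2$.
\end{itemize}
In particular, this requires $\beta\le2$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:criterion} we need $\delta>m-1\geq0$ and $S\ne\emptyset$. Now read Theorem \ref{thm:main} with $\delta>0$, noting that $\beta-\delta$ has the sign of $\gamma$. The last case of (b) drops out, since there $\beta<2$ implies $\delta<0$. In (iii), $\alpha\le|\beta-\delta|<2$ holds automatically. Finally, $\beta>2$ would give $\delta>m-1\ge2$, and then none of (i)--(iii) holds.
\end{proof}

\begin{remark}
The parameters \eqref{CM} fall under case (a), with $\eta=\alpha\pi/2$ and $0\le\delta<\beta\le1$, where we recover the region of \cite[Theorem 1]{GK}. In case (a), $\lambda\in S$ implies $t\lambda\in S$ for $0<t\le1$. In case (b) the same holds for $t\ge1$. The threshold on a given ray is obtained by evaluating \eqref{curve} at the angles \eqref{angles} for $\lambda$ and $\overline\lambda$, taking the point $c\in\Psi$ into account when $\delta=0$.
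\end{remark}

\section{Long-time behaviour of linear and nonlinear systems}\label{sec:solutions}

\subsection{Eigenvalues on the boundary}

In this subsection $\omega$ is real and $\alpha$ is not an even integer. Then $0<|\eta|<\pi$ and $Z\cap\iu\R=\emptyset$. The next lemma is a radial version of the transversality condition of \cite{GK}.

\begin{lemma}\label{lem:transversal}
Let the parameters be unbranched and let $\lambda\in\C\setminus\{0,F(0)\}$. The roots of $F(s)=\lambda$ on $\iu\R$ are simple and finite in number. There is no root in $\C_+$ if and only if $\lambda\in\overline S$.
\end{lemma}

\begin{proof}
The roots in $K$ avoid $0$, $\infty$ and $Z$. They are therefore isolated, and so finite in number. We have
\[
w(s):=\frac{sF'(s)}{F(s)}=\delta+\frac{\alpha\gamma}{1-\omega s^{-\alpha}},\qquad
\Im w(\iu\mu)=\frac{\alpha\gamma|\omega|\mu^{-\alpha}\sin\eta}{|1-\omega(\iu\mu)^{-\alpha}|^2}\quad(\mu>0).
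\]
Since $w(\overline s)=\overline{w(s)}$, the number $\mu\,\Im w(\iu\mu)$ has sign $\kappa\ne0$ for every real $\mu\ne0$. So an imaginary root $\iu\mu$ is simple. It continues to a locally unique root $s(\tau)$ of $F(s)=\eu^\tau\lambda$ for small real $\tau$, and
\[
\Re s'(0)=\Re\frac{\iu\mu}{w(\iu\mu)}=\frac{\mu\,\Im w(\iu\mu)}{|w(\iu\mu)|^2}
\]
has sign $\kappa$.

Suppose that $F=\lambda$ has no root in $\C_+$. By compactness of $K$, for small $\tau$ every root of $F=\eu^\tau\lambda$ in $K$ is one of the $s(\tau)$. These have negative real part when $\kappa\tau<0$. Hence $\eu^\tau\lambda\in S$ for such $\tau$, and $\lambda\in\overline S$. Conversely, $F(\C_+)$ is open and disjoint from $S$, hence from $\overline S$.
\end{proof}

\begin{theorem}\label{thm:boundary}
Let $\omega$ be real and let $\alpha$ not be an even integer. System \eqref{linear} is stable if and only if both of the following conditions hold:
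\begin{itemize}
\item[i.] either $m=1$, or $A$ is invertible and $\delta\ge m-1$;
\item[ii.] every eigenvalue outside $S$ is semisimple, and is either $0$ or a point of $\partial S$ other than $F(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $A$ is a Jordan block of size $\ell$ with eigenvalue $\lambda$. By \eqref{transforms}, the nonzero entries of $\hat Y_j$ are
\[
Q_{jk}(s)=s^{-j-1}F(s)\,(F(s)-\lambda)^{-k},\qquad 1\le k\le\ell .
\]

\emph{Necessity.} If the system is stable, each $Q_{jk}$ is holomorphic in $\C_+$ and $|Q_{jk}(s)|\le C/\Re s$.

Let $\lambda=0$. Then $Q_{j1}=s^{-j-1}$, so $m=1$. If $\ell\ge2$, the properties of $Q_{02}=1/(sF)$ show that $F$ is meromorphic and zero-free in $\C_+$ and that $F(0)\ne0$. Since $Z\cap\iu\R=\emptyset$, this gives $0\in S$.

Let $\lambda\ne0$. From $sQ_{01}=1+\lambda/(F-\lambda)$, the parameters are unbranched and $F$ omits $\lambda$ in $\C_+$. Also, $x^{1-m}F(x)/(F(x)-\lambda)$ is bounded as $x\downarrow0$. This gives $\lambda\ne F(0)$, and $\delta\ge m-1$ if $m\ge2$. By Lemma \ref{lem:transversal}, $\lambda\in\overline S$. If $\lambda\notin S$, there is a nonzero imaginary root. For $\ell\ge2$ it would be a double pole of $Q_{02}$, which violates the bound. So $\ell=1$.

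\emph{Sufficiency.} If $\lambda\in S$, apply Theorem \ref{thm:criterion}(iii). Otherwise $\ell=1$. If $\lambda=0$, then $m=1$ and the solutions are constant. In the remaining case, Lemma \ref{lem:transversal} shows that $H_j$ is holomorphic in $\C_+$ and has simple poles at the finitely many roots $s_l\in\iu\R\setminus\{0\}$. At the other boundary points, the estimates in the proof of Theorem \ref{thm:criterion} remain valid, by (i). So $H_j-\sum_l\xi_l\,s/(s-s_l)$ is tame for suitable constants $\xi_l$. By Lemma \ref{lem:tame}, $Y_j(t)-\sum_l\xi_l\eu^{s_lt}$ is bounded, and hence so is $Y_j$.
\end{proof}

\subsection{Decay rates}

A large-time expansion under \eqref{CM} is derived in \cite[Section 5.2]{GK} by termwise inversion of the LT. Here we obtain the leading term by a Hankel integral. We allow complex $\omega$ again, and assume $Z\cap\iu\R=\emptyset$. For real $\omega$ and $S\ne\emptyset$, this excludes only case (c) of Theorem \ref{thm:main}. As usual, $1/\Gamma$ vanishes at the nonpositive integers.

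\begin{theorem}\label{thm:rates}
Assume that $\sigma(A)\subset S$, $\delta>m-1$ and $Z\cap\iu\R=\emptyset$. As $t\to\infty$, we have $r(t)=O(t^{-1-\delta})$ and, for $0\le j<m$,
\begin{equation}\label{rate}
t^{\delta-j}Y_j(t)\to-\frac{c}{\Gamma(1+j-\delta)}A^{-1}.
\end{equation}
This limit is nonzero if $\delta\notin\N$. If $\delta\in\N$ and $\alpha\notin\N$, then
\[
t^{\delta+\alpha-j}Y_j(t)\to\frac{c\gamma}{\omega\,\Gamma(1+j-\delta-\alpha)}A^{-1}\ne0 .
\]
If $\delta,\alpha\in\N$, all solutions of \eqref{linear} decay exponentially.
\end{theorem}

\begin{proof}
Since $F(0)=0$, the matrix $A$ is invertible. For small $\varepsilon>0$, the function $1-\omega s^{-\alpha}$ has no zeros outside $\C_+$ in a neighbourhood of $V=\{s\ne0:|\Arg s|\le\pi/2+\varepsilon\}$. So $F$ extends meromorphically there, and \eqref{Finf} and \eqref{Fzero} persist. The extension avoids $\sigma(A)$ for small and for large $|s|$. After decreasing $\varepsilon$, it does so on all of $V$, by continuity. Hence $G$ and $FG$ are holomorphic and bounded on $V$, and $|F(s)G(s)|\le C|s|^\delta$ there.

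Let $\mathcal H$ be the boundary of $V\cap\{|z|\ge1\}$, oriented upwards. The functions $G$ and $\hat Y_j$ decay like negative powers of $|s|$ in $V$, so they can be inverted along $t^{-1}\mathcal H$ (see, for example, \cite{Lubich}). Recall Hankel's formula $\frac1{2\pi\iu}\int_{\mathcal H}\eu^zz^{-b}\du z=1/\Gamma(b)$. Using $G=A^{-1}FG-A^{-1}$ and the case $b=0$, we get
\begin{equation}\label{hankel}
r(t)=\frac{A^{-1}}{2\pi\iu\,t}\int_{\mathcal H}\eu^z(FG)(z/t)\du z,\qquad
Y_j(t)=\frac{t^j}{2\pi\iu}\int_{\mathcal H}\eu^zz^{-j-1}(FG)(z/t)\du z .
\end{equation}
The bound on $r$ follows. Since $s^{-\delta}FG\to-cA^{-1}$ as $s\to0$, dominated convergence gives \eqref{rate}.

Let $\delta\in\N$, so that $\delta\ge j+1$. Near $0$ we have $FG=-\sum_{k\ge1}F^kA^{-k}$. If $\alpha\notin\N$, then \eqref{Fzero} gives
\[
FG=P(s)+\frac{c\gamma}{\omega}A^{-1}s^{\delta+\alpha}+o(|s|^{\delta+\alpha}),\qquad
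P(s)=-\sum_{k\ge1,\ k\delta<\delta+\alpha}c^kA^{-k}s^{k\delta}.
\]
The polynomial $P$ is divisible by $s^{j+1}$, so it contributes nothing to $Y_j$ in \eqref{hankel}. The function $s^{-\delta-\alpha}(FG-P)$ is bounded on $V$, and dominated convergence applies again.

If $\delta,\alpha\in\N$, then $\hat Y_j$ is holomorphic in a full disc about $0$. The inversion contour can then be replaced by a fixed one, made of two rays joined by a chord of this disc, lying in $\{\Re s\le-x_0\}$ for some $x_0>0$. Thus $Y_j(t)=O(\eu^{-x_0t})$.
\end{proof}

\subsection{Nonlinear systems}

Let $f$ be Lipschitz near the origin of $\C^d$, or of $\R^d$ if $\omega$ is real, with
\[
f(y)=Ay+g(y),\qquad g(y)=o(|y|)\quad(y\to0).
\]
Other equilibria are reduced to this case by translation. For small initial data, \eqref{volterra} has a unique local solution, which continues as long as it stays in a small closed ball \cite[Ch.~12]{GLS}. Stability is meant in Lyapunov's sense with respect to $(y_0,\dots,y_{m-1})$. The Caputo counterparts of the stability and instability statements below are due to Cong, Doan, Siegmund and Tuan \cite{Cong1,Cong2}. The first step in the proof of (i) is the classical linearization argument for Volterra equations \cite{Miller}.

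\begin{theorem}\label{thm:nonlinear}
The following statements hold for system \eqref{nonlinear}.
\begin{itemize}
\item[i.] If $\sigma(A)\subset S$ and $\nu:=\delta-m+1>0$, the origin is asymptotically stable. If moreover $Z\cap\iu\R=\emptyset$, every solution with sufficiently small initial data satisfies
\[
t^\nu y(t)\to-\frac{c}{\Gamma(1-\nu)}A^{-1}y_{m-1}.
\]
\item[ii.] If the parameters are unbranched and $F(s_0)$ is a nonzero eigenvalue of $A$ for some $s_0\in\C_+$, the origin is unstable. When $\omega$ is real and $\alpha$ is not an even integer, such an $s_0$ exists for every eigenvalue outside $\overline S\cup\{0,F(0)\}$.
\item[iii.] If the parameters are branched and $A\ne0$, the origin is unstable.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} By Theorem \ref{thm:criterion}, $r$ is integrable and the $Y_j$ are bounded and tend to zero. Choose $\varepsilon,\rho>0$ such that $\varepsilon\|r\|_{L^1}\le1/2$ and $|g(y)|\le\varepsilon|y|$ for $|y|\le\rho$. As long as $|y|\le\rho$, formula \eqref{voc} gives $|y(t)|\le2\sup_\tau|\sum_jY_j(\tau)y_j|$. This proves global existence for small data, and stability. The same formula gives $\limsup|y|\le\frac12\limsup|y|$, so $y\to0$.

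Now let $Z\cap\iu\R=\emptyset$. By Theorem \ref{thm:rates}, $|Y_j(t)|\le C(1+t)^{-\nu}$. Splitting the convolution at $t/2$ gives, for large $t$ and any continuous $v$,
\begin{equation}\label{split}
(|r|*|v|)(t)\le Ct^{-1-\delta}\int_0^{t/2}|v|+\|r\|_{L^1}\sup_{[t/2,t]}|v| .
\end{equation}
Since $\nu\le\delta$, there is a constant $B$ with $|r|*(1+t)^{-\nu}\le B(1+t)^{-\nu}$ for all $t\ge0$. Choose $\varepsilon$ above so that also $\varepsilon B\le1/2$. Then \eqref{voc} bounds $\sup_{[0,T]}(1+t)^\nu|y(t)|$ independently of $T$. Hence $g(y(t))=o(t^{-\nu})$, and \eqref{split} gives $r*g(y)=o(t^{-\nu})$. The limit follows from \eqref{voc} and \eqref{rate}.

\emph{Proof of (ii).} Let $\lambda=F(s_0)$. Choose a nonzero row vector $w$ with $wA=\lambda w$, and a real vector $v$ with $wv\ne0$. Suppose that the origin is stable, and let $y$ have the data $y_0=hv$ and $y_j=0$ for $j\ge1$, with small $h>0$. Then $y$ is global and bounded, and $z(t)=g(y(t))$ satisfies $|z|\le\varepsilon_h|y|$, where $\varepsilon_h\to0$ as $h\to0$. Transforming \eqref{volterra} and continuing analytically gives
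\begin{equation}\label{nlLT}
(F(s)I-A)\hat y(s)=h\,s^{-1}F(s)v+\hat z(s)
\end{equation}
in $\C_+$, away from the poles of $F$.

Only countably many $s\in\C_+$ have $F(s)\in\sigma(A)\cup\{\infty\}$. Fix $x\in(0,\Re s_0)$ so that the line $\Re s=x$ contains none of them. Then $G$ and $FG$ are bounded on this line. Write $\|y\|_x=\|\eu^{-xt}y\|_{L^2(0,\infty)}$, which is finite. Plancherel's theorem and \eqref{nlLT} give $\|y\|_x\le C(h+\varepsilon_h\|y\|_x)$, with $C$ independent of $h$. So $\|y\|_x\le2Ch$ for small $h$.

Evaluate \eqref{nlLT} at $s_0$ and multiply by $w$. The left side vanishes, and the Cauchy--Schwarz inequality yields
\[
h\,\frac{|\lambda|\,|wv|}{|s_0|}=|w\hat z(s_0)|\le C'\|z\|_x\le2CC'\varepsilon_hh .
\]
This is impossible for small $h$. The last assertion of (ii) is Lemma \ref{lem:transversal}.

\emph{Proof of (iii).} Let $y$ be a global solution that stays in a small ball. Then $\hat y$ and $\widehat{f(y)}$ are holomorphic in $\C_+$, and $\hat y-\hat p=\widehat{f(y)}/F$ for large $\Re s$. If a component of $\widehat{f(y)}$ were not identically zero, $1/F$ would extend meromorphically to $\C_+$, contrary to Lemma \ref{lem:symbol}. So $f(y(t))\equiv0$, and in particular $f(y_0)=0$. Stability would therefore force $f$ to vanish near the origin, which contradicts $A\ne0$.
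\end{proof}

Parts (i) and (ii) justify the use of the linearized system in the Brusselator experiment of \cite[Section 6.2]{GK}, whenever the eigenvalues are not on $\partial S$.

\section{Examples}\label{sec:examples}

\subsection{Real parameters}

Take $\alpha=1/2$ and $\beta=\gamma=\omega=1$. Then $F(s)=s-s^{1/2}$ vanishes at $s=1$, and the kernel grows exponentially. We are in case (b), with $\eta=-3\pi/4$ and $\delta=1/2$. On the negative real axis, \eqref{angles} gives the single angle $\theta=-\pi/4$, where $R_\eta=1/2$. So the scalar equation with a real coefficient $\lambda$ is asymptotically stable exactly when $\lambda<-1/2$. If $\gamma=1$ is replaced by any non-integer, the region becomes empty.

Take $\alpha=\beta=1$, $\gamma=4$ and $\omega=-1$. This is case (a), with $\eta=\pi/2$. On the negative real axis the single angle is $\theta=\pi/8$, where $R_\eta=1/(\sin^3\theta\cos\theta)=8+8\sqrt2$. Hence $S\cap(-\infty,0)=(-8-8\sqrt2,0)$, in agreement with the Routh--Hurwitz test for $(s+1)^4-\lambda s^3$. In contrast with the range \eqref{CM}, large negative eigenvalues cause instability.

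Take $\omega>0$, $\gamma=1$ and $\beta<\alpha<2$. This is case (b), with $c<0$, $\delta<0$ and $\beta+\delta^-=\alpha<2$. The region is nonempty and symmetric about the real axis, and it contains no real point. It is therefore disconnected.

\subsection{A complex parameter}

The reality of $\omega$ is essential for the shape of the regions in Theorem \ref{thm:main} and for the bound $\beta\le2$ in Corollary \ref{cor:exist}. Take $\alpha=1/2$, $\beta=5/2$, $\gamma=1$ and $\omega=\eu^{\iu\pi/3}$. Then $q=0$, $\delta=2$, $\eta_+=11\pi/12$ and $\eta_-=-5\pi/12$, so $\kappa_\pm=\pm1$. The ray $\Arg\lambda=5\pi/12$ is not exceptional. It meets the two branches of the root locus at $\theta=\pm\pi/12$, with moduli
\[
R_+=\bigl(2\sin\tfrac{\pi}{12}\bigr)^5,\qquad R_-=\frac{2+\sqrt3}{3^{5/2}}\,R_+<R_+ .
\]
On this ray $n_\delta(\lambda/c)=1$. By \eqref{inward}, $N(\lambda)=0$ for $R_-<|\lambda|<R_+$, while $N(\lambda)=1$ for $|\lambda|<R_-$ and for $|\lambda|>R_+$. So the ray meets $S$ in a bounded segment away from the origin.

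The angles and moduli in this count depend continuously on $\beta$. A point of the segment therefore remains in $S$ when $\beta$ is slightly larger than $5/2$. Then $m=3$ and $\delta>2$, and Theorem \ref{thm:criterion} gives an asymptotically stable equation of order greater than $5/2$.

\section{Concluding remarks}

For real parameters, Theorems \ref{thm:criterion} and \ref{thm:main} decide the asymptotic stability of every system \eqref{linear} by finitely many explicit inequalities on the parameters and the eigenvalues. For complex $\omega$, the region is determined by Proposition \ref{prop:count} and \eqref{closure}, but we have not classified the parameters for which it is nonempty. We have also not treated boundary eigenvalues when $\omega$ is nonreal or $\alpha$ is an even integer, decay rates when $Z$ meets the imaginary axis, or the critical cases for nonlinear systems.

\end{document}
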